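# CompletionBoost: Robustness to Missing Discrete Features from Polynomially Many Learner Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that reads a missing feature is usually treated as lost. On that view, preparing for every set of $k$ missing features can take exponentially many trained models, as O'Sullivan, Langford, Caruana and Blum (2000) observed. We show that this amount of training is avoidable for every hypothesis class.

Suppose that $n$ features range over a fixed finite alphabet, and that a black-box learner has error at most $\epsilon$ whenever up to $K\ge k$ of them are deleted. For fixed $\delta$ and fixed confidence, our meta-algorithm makes $O(k^2(n/K)\log n)$ calls to the learner. It returns one rule that, told which features are missing, has error at most $\epsilon+\delta$ for every set of at most $k$ missing features. When $K=n/2$ this is $O(k^2\log n)$ calls, whereas selecting or voting can need $2^k$ models. The algorithm uses the trained models as parity checks on the possible completions of a test example.

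For $64\ln n\le k\le K\le n/100$, we prove that $\Omega(kn/K)$ calls are necessary, even with $2^{n/4}$ labeled examples. Our upper bound counts calls only, and the combining step takes time exponential in $n$. In the same range, time exponential in $k$ is unavoidable if the models can only be evaluated.

## 1. Motivation

Picture a clinic that predicts a diagnosis from a few hundred yes-or-no tests. The tests are redundant enough that an accurate model can be trained on any half of them, and the clinic trains a few dozen such models. Then a patient arrives with twenty results missing. A model trained on a random half avoids all twenty with probability about one in a million, so almost certainly every model is affected. How many models does the clinic need?

O'Sullivan et al. (2000) formalized this question when they introduced FeatureBoost. They call a set of hypotheses *$k$-robust* if some member stays accurate whichever $k$ features are corrupted. Brute force finds such a set with $\binom nk$ calls to a base learner. They sought a method polynomial in $k$, and proved bounds of $k$ and $O(k^2)$ calls for two special kinds of hypothesis class. They also described "perverse" classes whose only $k$-robust subset is exponentially large. They left open both a guarantee for boosting features and a theory for producing a single rule.

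The perverse classes rule out choosing among the trained models, but the models can be used in another way. Suppose they happen to be affine functions modulo 2, all correct on our patient. Each one then gives a linear equation in the twenty missing bits and the label. A few dozen equations may determine the label even though every equation involves missing bits. Erasure codes work this way. Can the same be done when the models are arbitrary, make mistakes, and come from a learner that we do not control?

We show that it can. The main result is Theorem 4, the bound of $O(k^2(n/K)\log n)$ calls for discrete features and a learner that tolerates $K$ deletions. The paper takes four steps:

1. Set up the framework and the exponential barrier for voting.
2. Treat two special cases, $K=k$ and independently missing features, with a simple weighting scheme.
3. Develop and analyze the general algorithm, CompletionBoost.
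4. Prove lower bounds on calls and on running time.

## 2. A Framework for Learning with Missing Features

An example is a pair $z=(x,y)$ in $Z=\Sigma^n\times\{0,1\}$, where $n\ge2$ and $|\Sigma|=q\ge2$. Examples come from an unknown distribution $D$. The error of a hypothesis is $\mathrm{err}(h)=\Pr_D[h(x)\ne y]$.

A *mask* is a set of features. A hypothesis *ignores* a mask if its output does not depend on those features. Fix $1\le k\le K<n$. Let $\mathcal S$ be the family of masks of size at most $k$, so that $|\mathcal S|\le(n+1)^k$.

A base learner $A$ is *$K$-tolerant with error $\epsilon$* if, for every mask $B$ with $|B|\le K$, the call $A(B)$ returns a hypothesis that ignores $B$ and has error at most $\epsilon$. This is the base learner of O'Sullivan et al. for a $K$-robust class, with corruption taken to be overwriting by a constant. We assume nothing about the hypothesis class, or about how the hypotheses behave away from the data.

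A meta-algorithm may call $A$ and draw labeled examples. Its goal is to produce, for every $S\in\mathcal S$, a hypothesis $f_S$ that ignores $S$ and has error at most $\epsilon+\delta$. We call such a family a *$k$-robust rule with error $\epsilon+\delta$*. When the missing features are known, it is a single predictor. It is also a $k$-robust set under any kind of corruption, although its members need not belong to the learner's class. Throughout, $0<\delta,\beta<1$.

The perverse classes give the following barrier.

**Theorem 1** *There are a problem with binary features and a $K$-tolerant learner with error 0 that have the following property. For any collection of fewer than $(n/K)^k$ of the learner's hypotheses, some $k$ features can be set to 0 so that every function of the hypotheses' outputs has error $1/2$.*

Proof: Let $y$ be uniform, let $x=(y,\dots,y)$, and let $A(B)$ return the conjunction of the features outside $B$. Each $B$ contains at most $\binom Kk$ sets of size $k$, and $\binom nk/\binom Kk\ge(n/K)^k$. So some $k$-set lies in none of the masks used. Setting its features to 0 makes every hypothesis output 0 for both labels. ■

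We will get past the barrier by evaluating hypotheses on many completions of the test example. A mask $S$ partitions $Z$ into *$S$-cells*: two examples share a cell if their features agree outside $S$. A cell has $2q^{|S|}$ members, one for each way to fill in the missing features and the label.

Given positive weights $w$ on $Z$, let $f[w,S]$ be the hypothesis that predicts the label with more weight in the observed $S$-cell, with ties going to 0. If $h$ ignores $S$, define the *advantage* of $h$ over $f[w,S]$ by

$$\phi(x,y)=\mathbf 1\{f[w,S](x)\ne y\}-\mathbf 1\{h(x)\ne y\}.$$

Both hypotheses are constant on each cell, and $f[w,S]$ picks the constant with the least weighted error. Therefore

$$\sum_{z\in F}w(z)\phi(z)\le0\qquad\text{for every $S$-cell }F. \tag{1}$$

## 3. Two Special Cases

We first run weighted majority with the *examples* as the experts. Fix $0<\eta\le1/2$ and start with $w_1\equiv1$. In round $s$ we receive a mask $S_s$ and a hypothesis $h_s$ that ignores it. Let $\phi_s$ be the advantage of $h_s$ over $f[w_s,S_s]$, and set

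$$w_{s+1}(z)=w_s(z)\,(1+\eta\phi_s(z)).$$

**Lemma 1** *For every such sequence and every $z\in Z$, we have $\sum_{s=1}^N\phi_s(z)\le\eta N+\eta^{-1}\ln|Z|$.*

Proof: By (1) the total weight never increases, so $w_{N+1}(z)\le|Z|$. Take logarithms and use $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$. ■

This already replaces $\binom nk$ calls by $O(n)$, for fixed $q$ and $\delta$, when the learner has no redundancy to spare.

**Theorem 2** *Given $\epsilon$ and a $k$-tolerant learner with error $\epsilon$, we can find a $k$-robust rule with error $\epsilon+\delta$, with probability at least $1-\beta$, using at most $16\ln(2q^n)/\delta^2$ calls and polynomially many examples.*

Proof: Take $\eta=\delta/4$. In round $s$, use a fresh sample to estimate $\mathrm{err}(f[w_s,S])$ within $\delta/4$ for every $S\in\mathcal S$. Hoeffding's inequality and a union bound give a polynomial sample size. If every estimate is at most $\epsilon+3\delta/4$, output these hypotheses. Otherwise let $S_s$ be a mask with a larger estimate, and put $h_s=A(S_s)$.

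When the estimates are accurate, every call has $\mathbb E_D\phi_s>\delta/2$. Averaging Lemma 1 over $z\sim D$ after $N$ calls gives $N\delta/2<N\delta/4+(4/\delta)\ln|Z|$, which is the stated bound. ■

When features go missing independently, spare redundancy also removes the dependence on $n$. Train an ordinary random subspace ensemble $h_s=A(B_s)$ for $s=1,\dots,N$, where each $B_s$ contains each feature independently with probability $p<1$.

**Theorem 3** *Suppose each $h_s$ has expected error at most $\epsilon$. Suppose each test feature is missing with probability $\theta\le p$, independently of everything else. Then a randomized rule built from the ensemble, with no further examples, has expected error at most*

$$\epsilon+2\sqrt{\Lambda/N},\qquad\text{where }\Lambda=\ln2+(\theta n/p)\ln q.$$

Proof: Put $\eta=\sqrt{\Lambda/N}$. We may assume $\eta\le1/2$, since otherwise the bound is trivial.

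Given the test mask $S$, form $R\supseteq S$ by adding each other feature independently with probability $(\theta/p-\theta)/(1-\theta)$. Then $\mathbb E|R|=\theta n/p$. Conditioned on $R$, the mask $S$ contains each member of $R$ independently with probability $p$.

Fix the features outside $R$ at their observed values. Each $h_s$ becomes a hypothesis on $\Sigma^R$ that ignores $S_s=B_s\cap R$. Run the weighting scheme on $\Sigma^R\times\{0,1\}$, choose $s$ uniformly from $\{1,\dots,N\}$, and predict with $f[w_s,S]$.

Condition on the test example, on $R$, and on the first $s-1$ calls. This fixes $w_s$, while $S$ and $S_s$ have the same conditional distribution. So $f[w_s,S]$ and $f[w_s,S_s]$ are equally likely to err. By Lemma 1, the expected error of the rule is at most

$$\epsilon+\eta+\frac{\mathbb E\ln(2q^{|R|})}{\eta N}=\epsilon+2\sqrt{\Lambda/N}.\qquad■$$

For fixed $p$, $q$ and excess error, $N$ models therefore tolerate $\Omega(N)$ randomly missing features. A prediction takes at most $Nq^{|R|}$ model evaluations.

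## 4. CompletionBoost

The proof of Theorem 3 needs the test mask to resemble part of a training mask, which fails for worst-case masks. Instead we can pack $t=\lfloor K/k\rfloor$ masks into one call by deleting their union. The difficulty is that the returned hypothesis may be tailored to those $t$ masks, and Lemma 1 guarantees progress for only one of them.

We will show that, for fixed $q$ and accuracy, $O(n)$ sampled masks force progress on the whole distribution of masks, *however* their hypotheses are tailored. Such a sample costs only $O(n/t)$ calls.

For each mask $S$, CompletionBoost keeps a *completion model* $p_S$, a positive function on $Z$ that sums to 1 on every $S$-cell. It predicts with $f[p_S,S]$. Define a matrix indexed by $Z$ by

$$\Pi_S(z,z')=\begin{cases}\sqrt{p_S(z)\,p_S(z')}&\text{if $z$ and $z'$ share an $S$-cell,}\\0&\text{otherwise.}\end{cases}$$

This is the orthogonal projection onto the vectors that are proportional to $\sqrt{p_S}$ on each cell. Put $L_S=I-\Pi_S$. We write $X\preceq Y$ when $Y-X$ is positive semidefinite.

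The algorithm appears in Tables 1 and 2. Its parameters are

$$\eta=\frac\delta{10},\qquad T=\left\lceil\frac{\ln(2q^k|\mathcal S|)}{\eta^2}\right\rceil,\qquad\beta'=\frac\beta{4T},\qquad m=\left\lceil\frac{\ln(|Z|/\beta')}{\eta^2}\right\rceil.$$

*Table 1. The CompletionBoost algorithm.*

> For every $S\in\mathcal S$, set $W_1(S)=1$ and let $p_{1,S}$ be uniform on each $S$-cell.
>
> For $j=1,\dots,T$:
>
> 1. From fresh examples, find $\hat e_j(S)$ within $\eta$ of $e_j(S)=\mathrm{err}(f[p_{j,S},S])$, for every $S$.
> 2. Let $\mu_j$ be the distribution on $\mathcal S$ proportional to $W_j(S)\exp(\eta\hat e_j(S)/2)$.
> 3. Set $p_{j+1}=\mathrm{UPDATE}(p_j,\mu_j)$.
> 4. From fresh examples, find $\hat r_j(S)\in[r_j(S),\,r_j(S)+\eta^2]$ for every $S$, where $r_j(S)=\mathbb E_{z\sim D}[\,p_{j,S}(z)/p_{j+1,S}(z)\,]$.
> 5. Set $W_{j+1}(S)=W_j(S)\exp(\eta\hat e_j(S)/2)\,\hat r_j(S)$.
>
> For each $S$, output $f_S=f[p_{j,S},S]$ for the $j$ that minimizes $\hat e_j(S)$.

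*Table 2. The procedure* UPDATE$(p,\mu)$.

> 1. Draw $S_1,\dots,S_m$ independently from $\mu$.
> 2. Split them into $\lceil m/t\rceil$ groups of at most $t$ masks, and call $A$ on the union of each group. Let $h_i$ be the hypothesis returned for the group of $S_i$.
> 3. Let $\phi_i$ be the advantage of $h_i$ over $f[p_{S_i},S_i]$, and put $\bar\phi=\frac1m\sum_i\phi_i$.
> 4. Put $G=\mathbb E_{S\sim\mu}\Pi_S+\eta\,\mathrm{diag}(\bar\phi)$ and $\lambda=1+3\eta^2$. Fail unless $\lambda I-G$ is positive definite.
> 5. Let $u=(\lambda I-G)^{-1}\mathbf 1$, where $\mathbf 1$ is the all-ones vector.
> 6. For every $S\in\mathcal S$, let $\tilde p_S$ be the function $u\sqrt{p_S}$, normalized on each $S$-cell. Return $p'_S=(p_S+\tilde p_S)/2$.

The first lemma bounds the advantage of any hypothesis by a matrix that depends only on the mask and its completion model. This is why tailoring does no harm.

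**Lemma 2** *If $h$ ignores $S$ and $\phi$ is its advantage over $f[p_S,S]$, then*

$$\eta\,\mathrm{diag}(\phi)\preceq\tfrac12L_S+2\eta^2I.$$

Proof: Write $\Phi=\mathrm{diag}(\phi)$. For a unit vector $v$, put $a=\Pi_Sv$ and $b=v-a$. On each cell $a$ is a multiple of $\sqrt{p_S}$, so (1) gives $\langle a,\Phi a\rangle\le0$. Since $|\phi|\le1$,

$$\langle v,\Phi v\rangle=\langle a,\Phi a\rangle+\langle v+a,\Phi b\rangle\le2\|b\|.$$

Finally, $2\eta\|b\|\le\frac12\|b\|^2+2\eta^2$ and $\|b\|^2=\langle v,L_Sv\rangle$. ■

The matrices have exponential dimension, but the number of masks we must sample depends only on its logarithm. We use a consequence of Lieb's concavity theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$,

$$\mathbb E\,\mathrm{tr}\exp(H+X)\le\mathrm{tr}\exp\big(H+\log\mathbb E\,e^X\big). \tag{2}$$

**Lemma 3** *Let $\bar L=\mathbb E_{S\sim\mu}L_S$. With probability at least $1-\beta'$,*

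$$\frac1m\sum_{i=1}^mL_{S_i}\preceq2\bar L+\eta^2I.$$

Proof: Each $L_S$ is a projection, so $\mathbb E\,e^{L_S}=I+(e-1)\bar L$. Applying (2) once for each $S_i$ gives

$$\mathbb E\,\mathrm{tr}\exp\Big(\sum_iL_{S_i}-2m\bar L\Big)\le\mathrm{tr}\exp\Big(m\log\big(I+(e-1)\bar L\big)-2m\bar L\Big)\le|Z|.$$

The last step applies $\ln(1+(e-1)a)\le2a$ to the eigenvalues $a\ge0$ of $\bar L$. By Markov's inequality, with probability at least $1-\beta'$ the largest eigenvalue of $\sum_iL_{S_i}-2m\bar L$ is at most $\ln(|Z|/\beta')\le m\eta^2$. ■

We now turn these matrix inequalities into a statement about each example. If the new hypotheses clearly beat the current rule on $z$ for the sampled masks, then $z$ becomes a more likely completion on average over *all* masks.

**Lemma 4** *If the inequality of Lemma 3 holds, then UPDATE returns valid completion models, and for every $z\in Z$,*

$$\mathbb E_{S\sim\mu}\left[\frac{p_S(z)}{p'_S(z)}\right]\le1+\frac32\eta^2-\frac\eta2\,\bar\phi(z).$$

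Proof: Each $h_i$ ignores $S_i$. Averaging Lemma 2 over $i$ and applying Lemma 3 gives $\eta\,\mathrm{diag}(\bar\phi)\preceq\bar L+\frac52\eta^2I$. Equivalently, $G\preceq(1+\frac52\eta^2)I$, so UPDATE does not fail.

The matrix $G+I$ is positive semidefinite, has nonnegative entries, and has norm less than $\lambda+1$. Hence

$$u=\sum_{\ell\ge0}\frac{(G+I)^\ell\,\mathbf 1}{(\lambda+1)^{\ell+1}}$$

is strictly positive, and the new models are well defined. Also $Gu=\lambda u-\mathbf 1\le\lambda u$ in every entry.

Let $F$ be the $S$-cell of $z$, and put $\rho_S=p_S(z)/\tilde p_S(z)$. Then

$$\rho_S=\frac{\sqrt{p_S(z)}\,\sum_{z'\in F}\sqrt{p_S(z')}\,u(z')}{u(z)}=\frac{(\Pi_Su)(z)}{u(z)}.$$

So $(Gu)(z)\le\lambda u(z)$ says that $\mathbb E_\mu\,\rho_S\le\lambda-\eta\bar\phi(z)$. The lemma follows from

$$\frac{p_S(z)}{p'_S(z)}=\frac{2\rho_S}{1+\rho_S}\le\frac{1+\rho_S}2.\qquad■$$

A completion starts with probability at least $1/(2q^k)$ and never exceeds 1, so it cannot keep becoming more likely for long. The weights $W_j$ spread this progress over every mask.

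**Theorem 4** *Let $A$ be any $K$-tolerant learner with error $\epsilon$, on $n$ features with $q$ values each, and let $k\le K$. With probability at least $1-\beta$, CompletionBoost outputs a $k$-robust rule with error $\epsilon+\delta$. It makes*

$$O\!\left(\frac{k^2\log(nq)}{K\,\delta^4}\Big(n\log q+\log\frac1{\delta\beta}\Big)\right)$$

*calls to $A$, which is $O(k^2(n/K)\log n)$ for fixed $q$, $\delta$ and $\beta$. The number of examples it draws is polynomial in $k$, $\log(nq)$, $1/\delta$ and $\log(1/\beta)$.*

Proof: We rely on four events in round $j$:

- the estimates in Step 1 of Table 1 are accurate;
- the inequality of Lemma 3 holds;
- the sampled masks satisfy $\frac1m\sum_ie_j(S_i)\ge\mathbb E_{\mu_j}e_j-\eta$;
- the estimates in Step 4 of Table 1 are accurate.

Given the past, each fails with probability at most $\beta'$. For the third, this is Hoeffding's inequality. For the first and fourth, $\lceil8\eta^{-4}\ln(2|\mathcal S|/\beta')\rceil$ fresh examples suffice, by Hoeffding's inequality and a union bound. In Step 4 the ratios lie in $(0,2]$, and we add $\eta^2/2$ to their sample mean. With probability at least $1-\beta$ all $4T$ events occur, and we assume that they do.

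We first bound the total weight from above. Put $a_j=\mathbb E_{\mu_j}\hat e_j$. Every $h_i$ has error at most $\epsilon$, so

$$\mathbb E_D\,\bar\phi\ge\frac1m\sum_ie_j(S_i)-\epsilon\ge a_j-2\eta-\epsilon.$$

Average Lemma 4 over $z\sim D$ and add the estimation error $\eta^2$. This gives

$$\mathbb E_{\mu_j}\hat r_j\le1+\tfrac72\eta^2-\tfrac\eta2(a_j-\epsilon)\le\exp\!\big(\tfrac72\eta^2-\tfrac\eta2(a_j-\epsilon)\big).$$

Let $V_j=\sum_SW_j(S)\exp(\eta\hat e_j(S)/2)$. Then $\sum_SW_{j+1}(S)=V_j\,\mathbb E_{\mu_j}\hat r_j$. By Jensen's inequality,

$$\sum_SW_j(S)=V_j\,\mathbb E_{\mu_j}\exp(-\eta\hat e_j/2)\ge V_j\exp(-\eta a_j/2).$$

So in each round the total weight grows by a factor of at most $\exp(\eta\epsilon/2+\frac72\eta^2)$, and

$$\sum_SW_{T+1}(S)\le|\mathcal S|\exp\!\big(T\eta\epsilon/2+\tfrac72T\eta^2\big). \tag{3}$$

Next we bound the weight of a single mask $S$ from below. Jensen's inequality and a telescoping sum give

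$$\sum_{j=1}^T\ln\hat r_j(S)\ge\sum_{j=1}^T\mathbb E_D\ln\frac{p_{j,S}(z)}{p_{j+1,S}(z)}=\mathbb E_D\ln\frac{p_{1,S}(z)}{p_{T+1,S}(z)}\ge-\ln(2q^k).$$

Hence $\ln W_{T+1}(S)\ge\frac\eta2\sum_j\hat e_j(S)-\ln(2q^k)$. Comparing with (3),

$$\frac1T\sum_j\hat e_j(S)\le\epsilon+7\eta+\frac{2\ln(2q^k|\mathcal S|)}{\eta T}\le\epsilon+9\eta.$$

The round with the smallest $\hat e_j(S)$ therefore has true error at most $\epsilon+10\eta=\epsilon+\delta$.

It remains to count the calls. Each deletes at most $tk\le K$ features. Since $m\ge n\ge t\ge K/(2k)$, there are $T\lceil m/t\rceil\le4Tmk/K$ of them. Finally, $T=O(k\log(nq)/\delta^2)$ and $m=O\big((n\log q+\log\frac1{\delta\beta})/\delta^2\big)$. ■

The rule can also be used when nobody tells us which features are damaged, provided that they are the same throughout the test data.

**Corollary 5** *In the setting of Theorem 4, let $K\ge2k$. Suppose test examples are drawn from $D$ and then altered independently by a fixed process that changes only an unknown set $S^*$ of at most $k$ features. With the order of calls in Theorem 4 and $O((k\log n+\log(1/\beta))/\delta^2)$ unlabeled test examples, we can find one hypothesis whose test error is at most $3\epsilon+5\delta$, with probability at least $1-2\beta$.*

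Proof: Run CompletionBoost with $2k$ in place of $k$. For $|S|\le k$, let $\Delta(S)$ be the maximum, over $|U|\le k$, of the probability that $f_S$ and $f_{S\cup U}$ disagree on a test example. Estimate all these probabilities within $\delta$, and choose the $\hat S$ with the least estimated $\Delta$.

Every $f_{S^*\cup U}$ ignores the corruption, so $\Delta(S^*)\le2(\epsilon+\delta)$. Hence $\Delta(\hat S)\le2\epsilon+4\delta$. In particular $f_{\hat S}$ disagrees with $f_{\hat S\cup S^*}$ with at most this probability, and the latter has test error at most $\epsilon+\delta$. ■

## 5. Lower Bounds

In this section $q=2$ and $64\ln n\le k\le K\le n/100$, which forces $n>10^4$. The meta-algorithm may be randomized and may draw up to $2^{n/4}$ labeled examples.

Both bounds use the same random problem. The first $\lceil n/2\rceil$ features hold an *address*, and the other $d=\lfloor n/2\rfloor$ hold a *payload*. The addresses form a binary code $C$ with minimum distance greater than $K$. Choosing codewords greedily gives $|C|\ge2^{n/3}$.

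For each $\sigma\in C$, draw $(x_\sigma,y_\sigma)\in\mathbb F_2^d\times\mathbb F_2$ uniformly and independently. Let $D$ be uniform on the examples $((\sigma,x_\sigma),y_\sigma)$. A random test address appears in the sample with probability at most $1/20$.

A hypothesis that ignores at most $K$ features can still recover $\sigma$. The hypotheses below do this first, and output 0 if no address fits.

**Theorem 6** *Suppose a meta-algorithm makes at most $kn/(40000K)$ calls, receives each hypothesis as a truth table, and has unlimited time. Then there are a problem, a $K$-tolerant learner with error 0, and a mask $S$ of size $k$ such that the expected error of $f_S$ is at least $2/5$.*

Proof: Put $M=\lfloor d/100\rfloor\ge n/250$. We first find vectors $v_1,\dots,v_M\in\mathbb F_2^d$ of weight at most $k$ such that every sum of $j\ge1$ of them, with distinct indices, has weight greater than $\min(jk,d)/8$.

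Let each entry be 1 independently with probability $k/(2d)$. By the Chernoff bound, a given vector has weight above $k$ with probability at most $e^{-k/6}$. A sum of $j$ vectors has independent entries and expected weight

$$\tfrac d2\big(1-(1-k/d)^j\big)\ge\min(jk,d)/4.$$

It is therefore too light with probability at most $e^{-\min(jk,d)/32}$. The total failure probability is at most

$$Me^{-k/6}+\sum_{j\ge1}M^je^{-jk/32}+2^Me^{-d/32}<1,$$

so suitable vectors exist.

For a mask $B$ with $|B|\le K$, let $U_B$ be the space of all $c\in\mathbb F_2^M$ such that $\sum_ic_iv_i$ is supported inside $B$. Since $K<d/8$, every member of $U_B$ has weight less than $8K/k$. Let $I_B$ be the union of the supports of the members of $U_B$. A uniform member has expected weight $|I_B|/2$, so $|I_B|\le16K/k$.

The vectors $v_i$ with $i\notin I_B$ are linearly independent even after the coordinates in $B$ are deleted, because a dependency would belong to $U_B$. So there is a vector $a_B$ that vanishes on $B$ and satisfies $\langle a_B,v_i\rangle=1$ for all $i\notin I_B$. Let $A(B)$ return

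$$h_B(\sigma,x)=y_\sigma+\langle a_B,\,x+x_\sigma\rangle.$$

This hypothesis ignores $B$ and has error 0.

Choose an index $i$ and a test address $\sigma$ uniformly. Let $S$ be a set of $k$ payload features, fixed in advance for each $i$, that contains the support of $v_i$. Consider the event that $\sigma$ is not in the sample and that $i\notin I_B$ for every called mask $B$. With $N$ calls, its probability is at least

$$1-\frac1{20}-\frac{16NK}{kM}\ge\frac45.$$

Fix $i$, $\sigma$, the algorithm's coins and the sampled addresses. Now replace $(x_\sigma,y_\sigma)$ by $(x_\sigma+v_i,\,y_\sigma+1)$. On our event this changes neither the sample nor any returned hypothesis, so the run is the same and the event still holds. The test example is unchanged outside $S$, but its label is flipped.

This pairs off equally likely problems, and the rule errs on exactly one problem in each pair. Its overall error is thus at least $2/5$. By averaging, the same holds for some fixed problem and mask. ■

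For fixed small $\delta$ and $\beta$, Theorem 2 is therefore optimal up to a constant factor in this range, and Theorem 4 is within a factor $O(k\log n)$ of optimal. Since $\ln n\le k$ here, **the number of calls can be made polynomial in $k$ exactly when $n/K$ is polynomial in $k$.**

Running time behaves differently.

**Theorem 7** *Suppose hypotheses can only be evaluated, and all calls to the learner precede testing. Let a meta-algorithm make at most $N$ calls, and at most $Q$ evaluations in training and one prediction together. If $NQ\le1.9^k/20$, then the conclusion of Theorem 6 holds.*

Proof: Let $h_B(\sigma,x)$ equal $y_\sigma$ if $x$ agrees with $x_\sigma$ outside $B$, and 0 otherwise. Let $S$ be a uniform set of $k$ payload features. Condition on the test address $\sigma$ being absent from the sample.

Consider an imaginary run in which every evaluation at address $\sigma$ returns 0. This run is independent of $y_\sigma$ and of the bits of $x_\sigma$ in $S$, so it errs with probability $1/2$. The masks that it calls are independent of $S$.

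The real run can differ only if the imaginary run evaluates some $h_B$ at a point that matches $x_\sigma$ on $S\setminus B$. Each evaluation does so with probability $2^{-|S\setminus B|}$. For a fixed $B$, counting the subsets of $S$ that lie in $B$ gives

$$\mathbb E_S\,2^{-|S\setminus B|}=2^{-k}\,\mathbb E_S\,2^{|S\cap B|}\le\Big(\frac{1+K/d}2\Big)^k\le1.9^{-k}.$$

The two runs thus differ with probability at most $NQ\cdot1.9^{-k}\le1/20$. The overall error is at least $\frac{19}{20}(\frac12-\frac1{20})\ge\frac25$, and averaging fixes a problem and a mask. ■

## 6. Discussion

The exponential cost identified by O'Sullivan et al. combines two costs. One is the number of models that must be trained, and for discrete features it is polynomial for every hypothesis class. The other is the work of extracting a prediction from those models, and for black-box models it remains exponential in $k$.

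Some restriction on the alphabet is necessary. With an unbounded alphabet, copy an arbitrarily long address into every feature, and give each $k$-set $S$ a private payload bit in each of its $k$ features. Let $v_S$ be the indicator of these bits. Let $a_B$ select one of them outside $B$ whenever $S\not\subseteq B$. Then $\langle a_B,v_S\rangle=1$ unless $S\subseteq B$, and the pairing argument of Theorem 6 forces $\Omega((n/K)^k)$ calls.

Theorems 2–4 use the loss only through (1) and its range $[0,1]$. Their proofs apply to any such loss on finite sets of labels and predictions. One lets $f[w,S]$ minimize the weighted loss and replaces the factor 2 in $|Z|$ and in the cell size by the number of labels. This includes discretized regression.

Theorem 4 also applies when $\mathcal S$ is any smaller family of masks of size at most $k$, such as image patches. The number of rounds is then $O((k\log q+\log|\mathcal S|)/\delta^2)$.

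## 7. Related Work

Training one model for each pattern of missing features is a standard method (Saar-Tsechansky & Provost, 2007). Stempfle et al. (2022) share parameters among such models. Globerson and Roweis (2006) and Dekel et al. (2010) train linear classifiers that resist deletion. Kou et al. (2026) study the reverse problem, in which the training examples are erased and the test examples are complete.

Random subspace ensembles (Ho, 1998) have been certified against corrupted features by Mesterharm et al. (2019) and Levine and Feizi (2020). Those certificates rest on the members that the corruption does not touch. Our guarantees apply even when every member is touched.

The closest results on numbers of calls are reductions for adversarial robustness. Feige et al. (2015) use empirical risk minimization on corrupted examples. Montasser et al. (2020) need only polylogarithmically many calls in the number of perturbations. They assume that one concept in the class is robust to all perturbations at once, and they run the learner on reweighted mixtures of perturbed examples. Hanneke and Shaeiri (2026) use an oracle that itself minimizes robust risk. These works allow the perturbation to depend on the example, whereas our masks do not. On the other hand, we need no robust member of the class, and we only ask the learner to delete columns. We know of no earlier polynomial bound on calls for arbitrary classes in this setting.

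Several of our tools are borrowed. Lemma 1 is the weighted majority argument (Littlestone & Warmuth, 1994), run over the space of examples as in Hardt and Rothblum (2010). Lemma 3 is a standard matrix Chernoff bound (Ahlswede & Winter, 2002; Tropp, 2012). Our use of it was suggested by random Cayley graphs (Alon & Roichman, 1994) and by the learnability of quantum states (Aaronson, 2007).

Passing from a quadratic form to a positive vector, as in Lemma 4, is the principle behind the variational formula of Donsker and Varadhan (1975). Our measure of progress is a form of pseudo-likelihood (Besag, 1975). Corollary 5 adapts minimum distance selection (Devroye & Lugosi, 2001).

## 8. Future Work

A factor of $k\log n$ separates Theorems 4 and 6. We do not know which bound is nearer the truth when $K$ is a constant fraction of $n$.

CompletionBoost works with matrices of dimension $2q^n$, so it is not practical as written, and we report no experiments. Theorem 7 only forces time exponential in $k$. The rule of Theorem 3 searches a much smaller space when masks are random, and it would be useful to have a similarly local rule for worst-case masks. Structured models, such as shallow decision trees, may allow faster inference over completions than black boxes do.

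## 9. Summary

A trained model constrains how a test example can be completed, even when it reads features that are missing. CompletionBoost combines these constraints. Over a fixed finite alphabet, and at fixed accuracy and confidence, it turns any learner that tolerates $K$ deleted features into one rule that tolerates every set of $k\le K$ missing features. It uses $O(k^2(n/K)\log n)$ calls, where selection and voting can need $(n/K)^k$, at the price of an exponential-time combining step. In the range covered by our lower bounds, the linear dependence on $n/K$ is necessary.
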